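\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dQ}{\mathbb{Q}}
\newcommand{\dL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}
\title[Moderate deviations with many drift parameters]
{Moderate deviations for the simultaneous estimation of many drift parameters in a Heston process}
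\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a continuously observed Heston process with $a>2$ and $b<0$, the maximum likelihood estimator of the four drift parameters is known to satisfy a moderate deviation principle, governed by the Fisher information, at every speed $1\ll\lambda_T\ll T$. We determine how far this extends when both drifts are fitted by polynomials with $p$ coefficients. The whole range of speeds is preserved for every fixed $p$, and for no sequence $p\to\infty$. When $p\to\infty$ and $p^2\log p=o(\lambda_T)$, there is a sharp threshold at $p=\frac14\log(T/\lambda_T)$. Across a window of width $p^{1/3}$, the deviation exponent of the whole estimator falls from its Fisher value to zero, following the top eigenvalue of the Airy kernel. At $\gamma>1$ times the threshold, the four original parameters still satisfy a moderate deviation principle, but the Fisher exponent for $a$ is multiplied by $(4\gamma/(1+\gamma)^2)^{a/2-1}$. A two-point bound shows that no estimator avoids this last loss uniformly over the polynomial model.
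\end{abstract}
\maketitle

\section{Introduction}
The Heston model \cite{Hes} describes the log-price $Y_t$ of an asset together with its variance $X_t$, which is a Cox--Ingersoll--Ross (CIR) process \cite{CIR}. We write it as
\begin{equation}\label{hm}
\left\lbrace
\begin{aligned}
\mathrm{d}X_t&=(a+bX_t)\dd t+2\sqrt{X_t}\dd B_t,\\
\mathrm{d}Y_t&=(c+dX_t)\dd t+2\sqrt{X_t}\,\big(\rho\dd B_t+\sqrt{1-\rho^2}\dd W_t\big),
\end{aligned}\right.
\end{equation}
where $B$ and $W$ are independent Brownian motions, $|\rho|<1$, and the initial state is deterministic with $X_0=x_0>0$. Throughout the paper $a>2$ and $b<0$. The variance then stays positive and is geometrically ergodic, with invariant density
\[
\mu(x)=\frac{\beta^{\nu+1}}{\Gamma(\nu+1)}\,x^\nu e^{-\beta x},
\qquad \nu=\frac a2-1>0,\qquad \beta=-\frac b2>0.
\]

Whether the drift of a variance or of an interest rate is really affine has long been debated, see \cite{AS} and \cite{CP}. A simple precaution is to fit polynomial drifts. Let $\cP_p$ be the space of real polynomials of degree less than $p$, where $p\geq2$, and let $\cH_p=\cP_p\times\cP_p$. The data are a trajectory of \eqref{hm} over $[0,T]$. We regard the true drift $\theta(x)=(a+bx,\,c+dx)$ as an unknown element of $\cH_p$, so that $2p$ coefficients are estimated together.

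For a pair of functions $h=(u,v)$, put $w=(v-\rho u)/\sqrt{1-\rho^2}$ and
\begin{equation}\label{MG}
M_T(h)=\int_0^T\frac{u(X_t)\dd B_t+w(X_t)\dd W_t}{2\sqrt{X_t}},
\qquad
G_T(h)=\int_0^T\frac{u(X_t)^2+w(X_t)^2}{4X_t}\dd t .
\end{equation}
Thus $G_T(h)$ is the bracket of $M_T(h)$. We denote the associated bilinear form by $G_T(h,k)$. It is almost surely positive definite on $\cH_p$, because the range of $X$ contains an interval. By Girsanov's formula, the log-likelihood ratio of $\theta+h$ to $\theta$ is $M_T(h)-\frac12G_T(h)$, a variance process being killed if it leaves $(0,\infty)$. The maximum likelihood estimator (MLE) $\wh\theta_T\in\cH_p$ is therefore characterized by
\begin{equation}\label{Est}
G_T(\wh\theta_T-\theta,k)=M_T(k)\qquad\text{for all }k\in\cH_p.
\end{equation}
Its constant and linear coefficients are denoted by $\wh a_T,\wh b_T,\wh c_T,\wh d_T$. The Fisher information carried by a set $A\subset(0,\infty)$ is the quadratic form
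\begin{equation}\label{norm}
\|h\|_A^2=\int_A\frac{u(x)^2+w(x)^2}{4x}\,\mu(x)\dd x,
\qquad\text{and we set}\quad \|h\|=\|h\|_{(0,\infty)}.
\end{equation}

We use the terminology of \cite{DZ}. A family $(\zeta_T)$ in a finite-dimensional space satisfies a large deviation principle (LDP) with speed $\lambda_T$ and good rate function $I$ if $I$ has compact level sets and, for every Borel set $A$,
\[
-\inf_{A^\circ}I\leq\liminf_{T\to\infty}\frac{\log\dP(\zeta_T\in A)}{\lambda_T}
\leq\limsup_{T\to\infty}\frac{\log\dP(\zeta_T\in A)}{\lambda_T}\leq-\inf_{\overline A}I.
\]
One speaks of a moderate deviation principle (MDP) when $\zeta_T$ is a normalized estimation error and
\begin{equation}\label{speed}
\lambda_T\to\infty,\qquad \lambda_T/T\to0.
\end{equation}
Condition \eqref{speed} is always in force below.

The affine case $p=2$ is well understood. Limit laws for the MLE are given in \cite{Ov} and \cite{BK} for the CIR process, and in \cite{BP} for the Heston process. For a single unknown CIR parameter, large and moderate deviations are due to Zani \cite{Za} and to Gao and Jiang \cite{GJ}. Du Roy de Chaumaray then treated simultaneous estimation. She obtained an LDP for two parameters in \cite{dR1}, and an MDP for all four in \cite{dR2}, which is our starting point. In the present notation, her result is that $\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)$ satisfies an LDP with rate function $\frac12\|h\|^2$ at every speed \eqref{speed}.\footnote{This is the rate function produced by the proof in \cite{dR2}. The cross term displayed in Theorem 2.2 of the July 2016 preprint lacks a factor $1/4$.} Recent work on square-root diffusions, such as \cite{Ni} and \cite{PR}, and the theory of efficiency in the moderate deviation zone \cite{Er1,Er2}, also keep the number of parameters fixed.

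For spaces of growing dimension, stability conditions and risk bounds for least squares are given in \cite{CDL} for regression and in \cite{CG} for diffusions. Polynomials on an unbounded domain are known to require very large samples \cite{TZ}. These works do not identify deviation exponents, and we know of no MDP for \eqref{Est} with $p>2$.

Our goal is to find how many coefficients can be estimated simultaneously before the conclusion of \cite{dR2} fails, and what replaces it. The answer depends on
\[
L_T=\log(\beta T/\lambda_T).
\]
Keeping $\beta X$ below a level slightly above $L_T$ during the whole observation period has probability $e^{-o(\lambda_T)}$. The information located above that level can thus be removed at no cost on the moderate deviation scale. On the other hand, a polynomial of degree $p$ with a Laguerre weight lives on $[0,4p]$, see \cite{MS}. The threshold is reached when $4p=L_T$.

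Section 2 states the results. Section 3 proves matching deviation bounds in terms of a truncated information, and Section 4 deduces the theorems from them. Three technical lemmas are proved in Appendices A, B and C.

\section{Main results}
A fixed number of additional parameters costs nothing in the range of speeds.

\begin{thm}\label{fixed}
Let $p\geq2$ be fixed. For every speed \eqref{speed}, the family $\sqrt{T/\lambda_T}\,(\wh\theta_T-\theta)$ satisfies an LDP in $\cH_p$ with speed $\lambda_T$ and good rate function $\frac12\|h\|^2$.
\end{thm}

\begin{rem}
The G\"artner--Ellis argument of \cite{dR2} does not apply when $p\geq3$. For $h=(x^2,\rho x^2)$, It\^o's formula gives $8M_T(h)\geq X_T^2-C(1+T)$, so that $\dE[e^{tM_T(h)}]=\infty$ for all $t>0$.
\end{rem}

We now let $p=p_T$ grow, and we shall use the condition
\begin{equation}\label{H1}
p_T^2\log p_T=o(\lambda_T).
\end{equation}
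When $p_T=O(\log T)$, which includes the threshold, it holds for all $\lambda_T\geq(\log T)^3$. Consider the Airy kernel $K_{\Ai}(x,y)=\int_0^\infty\Ai(x+t)\Ai(y+t)\dd t$ of \cite{Fo,TW}, and let
\[
\kappa(s)=1-\big(\text{largest eigenvalue of $K_{\Ai}$ on $L^2(s,\infty)$}\big).
\]
The function $\kappa$ is continuous and nondecreasing, with values in $(0,1)$. Since $K_{\Ai}$ is an orthogonal projection of $L^2(\dR)$, with finite trace on $(s,\infty)$, its limits are $\kappa(-\infty)=0$ and $\kappa(+\infty)=1$.

\begin{thm}\label{airy}
Suppose that $p_T\to\infty$ and
\[
\frac{L_T-4p_T}{(16p_T)^{1/3}}\longrightarrow s\in[-\infty,+\infty].
\]
Then, for every $r>0$,
\begin{equation}\label{airylow}
\liminf_{T\to\infty}\frac1{\lambda_T}\log\dP\Big(\frac T2\|\wh\theta_T-\theta\|^2\geq r\lambda_T\Big)\geq-\kappa(s)\,r .
\end{equation}
If moreover \eqref{H1} holds, the limit exists and equals $-\kappa(s)\,r$.
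\end{thm}

\begin{rem}
For fixed $p$ the same limit is $-r$, by Theorem \ref{fixed}. Given any $p_T\to\infty$, however slow, the speed $\lambda_T=\max(\sqrt T,Te^{-p_T})$ satisfies \eqref{speed} and gives $s=-\infty$, hence the limit $0$. So no diverging number of coefficients preserves the whole range of speeds.
\end{rem}

One might hope that the loss only affects the coefficients of high degree. The next result shows that it reaches $(a,b,c,d)$. Define the effective degree
\begin{equation}\label{defq}
q_T=\begin{cases}
p_T&\text{if }4p_T\leq L_T,\\[1mm]
\dfrac{(4p_T+L_T)^2}{16L_T}&\text{if }4p_T>L_T.
\end{cases}
\end{equation}
We shall assume that
\begin{equation}\label{H2}
q_T^{\,\nu}\lambda_T=o(T).
\end{equation}
This says that the deviations of $\wh a_T$ considered below tend to zero. It is automatic when $p_T$ is bounded by a power of $L_T$. Finally, let
\[
R=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},
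\qquad
V=\frac4{\Gamma(\nu+1)}\begin{pmatrix}\nu&-\frac{\nu}{\nu+1}\\[1mm] -\frac{\nu}{\nu+1}&\frac1{\nu+2}\end{pmatrix}.
\]

\begin{thm}\label{four}
Suppose that $p_T\to\infty$ and that \eqref{H1} and \eqref{H2} hold. Then
\[
\zeta_T=\sqrt{\frac{\beta T}{\lambda_Tq_T^{\,\nu}}}
\Big(\wh a_T-a,\ \frac{\wh b_T-b}{\beta q_T},\ \wh c_T-c,\ \frac{\wh d_T-d}{\beta q_T}\Big)
\]
satisfies an LDP in $\dR^4$ with speed $\lambda_T$ and good rate function
\[
I(z)=\tfrac12\,z^\intercal(R\otimes V)^{-1}z .
\]
\end{thm}

To compare this with the Fisher information, let $\sigma_p^2=\max\{u(0)^2: h=(u,v)\in\cH_p,\ \|h\|\leq1\}$. This is the Cram\'er--Rao variance for $a$ in the model $\cH_p$.

\begin{cor}\label{loss}
Suppose that $p_T\to\infty$, that \eqref{H1} holds and that $4p_T/L_T\to\gamma\in[0,\infty)$. Then, for every $r>0$,
\[
\lim_{T\to\infty}\frac1{\lambda_T}\log\dP\Big(\sqrt{\frac T{\lambda_T}}\,|\wh a_T-a|\geq r\sigma_{p_T}\Big)
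=-\frac{r^2}2\times
\begin{cases}1&\text{if }\gamma\leq1,\\[1mm]
\Big(\dfrac{4\gamma}{(1+\gamma)^2}\Big)^{\nu}&\text{if }\gamma>1.\end{cases}
\]
\end{cor}

For example, take $p_T\sim\frac18\log T$ and $\lambda_T=T^t$ with $0<t<1$. Then $\wh a_T$ has the Fisher exponent if and only if $t\leq1/2$.

Our last result concerns arbitrary estimators. For $\vartheta\in\cH_p$, let $\dP_\vartheta$ be the law of \eqref{hm} with drift $\vartheta$, and let $a(\vartheta)$ be the constant coefficient of its variance drift.

\begin{thm}\label{any}
Under the assumptions of Theorem \ref{four}, let $r>0$. For large $T$ there are drifts $\theta_T\in\cH_{p_T}$, with positive and ergodic variance processes and with $\|\theta_T-\theta\|_{(0,L_T/\beta)}=O(\sqrt{\lambda_T/T})$, such that every estimator $\wt a_T$ based on the trajectory over $[0,T]$ satisfies
\[
\liminf_{T\to\infty}\frac1{\lambda_T}\log\max_{\vartheta\in\{\theta,\theta_T\}}
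\dP_\vartheta\Big(\sqrt{\frac{\beta T}{\lambda_Tq_T^{\,\nu}}}\,|\wt a_T-a(\vartheta)|\geq r\Big)
\geq-\frac{\Gamma(\nu)\,r^2}8 .
\]
\end{thm}

\begin{rem}
By Theorem \ref{four}, the right-hand side is the exponent of the MLE under $\dP_\theta$. We make no claim about the MLE under $\dP_{\theta_T}$, nor that \eqref{H1} is the weakest possible condition.
\end{rem}

\section{Deviation bounds with a truncated information}
Replacing $(X_t,Y_t)$ by $(\beta X_{t/\beta},\beta Y_{t/\beta})$ changes $T$ into $\beta T$ and a drift $h(x)$ into $h(x/\beta)$. It leaves all our statements invariant. \emph{From now on we assume that $\beta=1$.}

We often drop the index $T$ from $\lambda_T$, $p_T$, $q_T$ and $L_T$. The letter $C$ denotes constants that do not depend on $T$. A family of events is \emph{negligible} if its probability is at most $e^{-K\lambda}$, for every $K$ and all large $T$. Put
\[
\alpha=\sqrt{\lambda/T},\qquad \xi_T=\alpha^{-1}(\wh\theta_T-\theta),\qquad
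\delta=q^{-1/2}\alpha^{1/\nu},\qquad L^+=L+(\nu+2)\log L,
\]
and introduce the intervals $J=[\delta,L]$ and $J^+=(0,L^+]$. Under \eqref{H2},
\begin{equation}\label{scale}
q\delta\to0\qquad\text{and}\qquad
\int_J\frac{\mathrm{d}x}{x\mu(x)}\leq C\big(\delta^{-\nu}+e^LL^{-\nu-1}\big)=o(T/\lambda).
\end{equation}
Note that \eqref{H1} and \eqref{H2} both hold when $p$ is fixed.

The first lemma says that the information in $J$ is collected outside a negligible event, while the information outside $J^+$ can be suppressed cheaply. It is proved in Appendix A.

\begin{lem}\label{occ}
For each $T$, let $g=(g_1,g_2)$ be a bounded Borel function with compact support in $(0,\infty)$, and suppose that $\int_0^\infty|g_1(x)|\,x^{-1}\dd x\to0$. Let $\dQ$ be the law of \eqref{hm} with drift $\theta+g$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] Under \eqref{H2}, outside a $\dQ$-negligible event, all Borel pairs $k$ simultaneously satisfy
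\[
(1-\varepsilon)T\|k\|_J^2\leq G_T(k\ind_J)\leq(1+\varepsilon)T\|k\|_J^2 .
\]
\item[(ii)] For any deterministic Borel pairs $k_T$,
\[
\dQ\big(G_T(k_T)\leq(1+\varepsilon)T\|k_T\|_{J^+}^2\big)\geq e^{-o(\lambda)}.
\]
\end{enumerate}
\end{lem}

The bracket can be much larger than its mean, but a crude upper bound will be enough.

\begin{lem}\label{crude}
Outside a $\dP$-negligible event, $G_T(k)\leq(p\lambda)^{Cp}\,T\|k\|_J^2$ for all $k\in\cH_p$.
\end{lem}

\begin{proof}
Expanding $u\in\cP_p$ in the Legendre polynomials of $[1,2]$ gives $u(x)^2\leq p^2(6+6x)^{2p}\int_1^2u^2$ for $x\geq0$. As $[1,2]\subset J$ for large $T$,
\[
G_T(k)\leq C^p\,\|k\|_J^2\int_0^T\big(X_t^{-1}+X_t^{2p}\big)\dd t .
\]
The Laplace transform of the CIR process shows that $\sup_t\dE[e^{X_t/2}]<\infty$. Hence $\dE[X_t^n]\leq C(2n)^n$ for all integers $n\geq1$. With $n=\lceil\lambda\rceil$, the inequalities of Markov and Jensen yield
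\[
\dP\Big(\frac1T\int_0^TX_t^{2p}\dd t>n(4pn)^{2p}\Big)\leq Cn^{-n}.
\]
Next, $X_t^{-\nu/2}\exp\big(\frac{\nu^2}2\int_0^tX_r^{-1}\dd r-\nu t\big)$ is a positive local martingale by It\^o's formula. The Cauchy--Schwarz inequality then gives $\dE\exp\big(\frac{\nu^2}4\int_0^TX_t^{-1}\dd t\big)\leq Ce^{\nu T/2}$. Thus $\int_0^TX_t^{-1}\dd t>4T/\nu$ has probability at most $Ce^{-\nu T/2}$. Both exceptional events are negligible.
\end{proof}

We shall apply Lemma \ref{occ} to
\begin{equation}\label{defg}
g=\alpha\,h_T\ind_J,\qquad\text{where $h_T\in\cH_p$ is deterministic and }\|h_T\|_J=O(1).
\end{equation}
Its hypothesis follows from \eqref{scale} and the Cauchy--Schwarz inequality. Under $\dQ$, the process $M^{\dQ}_t(k)=M_t(k)-G_t(g,k)$ is a local martingale with bracket $G_t(k)$. On the observations up to time $T$,
\begin{equation}\label{gir}
\log\frac{\mathrm{d}\dQ}{\mathrm{d}\dP}=M_T^{\dQ}(g)+\frac12G_T(g).
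\end{equation}
The exponential martingale inequality gives, for $x,y>0$,
\begin{equation}\label{bern}
\dQ\big(M_T^{\dQ}(g)\geq x\lambda,\ G_T(g)\leq y\lambda\big)\leq e^{-\lambda x^2/(2y)}.
\end{equation}
The next proof uses the method of mixtures for self-normalized martingales, see \cite{dlP} and \cite{APS}.

\begin{lem}\label{self}
Assume \eqref{H1}, \eqref{H2} and \eqref{defg}. Let $\Lambda_T=\sup_{k\in\cH_p}\{M_T^{\dQ}(k)-\frac12G_T(k)\}$. Then, for all $r>0$,
\[
\limsup_{T\to\infty}\lambda^{-1}\log\dQ(\Lambda_T\geq r\lambda)\leq-r.
\]
\end{lem}

\begin{proof}
By Lemma \ref{occ}(i), $G_T(g)\leq C\lambda$ outside a $\dQ$-negligible event. Hence \eqref{gir} and \eqref{bern} give, for every $K>0$ and every event $A$ observed before time $T$,
\[
\dQ(A)\leq e^{(K+C)\lambda}\dP(A)+e^{-K^2\lambda/(2C)}+\dQ(G_T(g)>C\lambda).
\]
Letting $T$ and then $K$ go to infinity, we see that the exceptional event of Lemma \ref{crude} is also $\dQ$-negligible.

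Choose a basis of $\cH_p$ which is orthonormal for $T\|\cdot\|_J^2$. Let $\mathbf m$ and $\mathbf G$ represent $M_T^{\dQ}$ and $G_T$ in this basis, so that $\Lambda_T=\frac12\mathbf m^\intercal\mathbf G^{-1}\mathbf m$. Fix $\varepsilon\in(0,1)$. Outside a $\dQ$-negligible event,
\begin{equation}\label{good}
(1-\varepsilon)\,\mathrm{Id}\leq\mathbf G\leq(p\lambda)^{Cp}\,\mathrm{Id}.
\end{equation}
For each deterministic $k$ we have $\dE_{\dQ}\exp(M_T^{\dQ}(k)-\frac12G_T(k))\leq1$. Integrating in $k$ against the law $\mathcal N(0,\varepsilon^{-1}\mathrm{Id})$, we obtain
\[
\dE_{\dQ}\Big[\det(\mathrm{Id}+\mathbf G/\varepsilon)^{-1/2}
\exp\big(\tfrac12\mathbf m^\intercal(\mathbf G+\varepsilon\,\mathrm{Id})^{-1}\mathbf m\big)\Big]\leq1 .
\]
On \eqref{good}, the exponent is at least $(1-\varepsilon)\Lambda_T$. The logarithm of the determinant is $O(p^2\log(p\lambda))$, which is $o(\lambda)$ by \eqref{H1}. So the intersection of \eqref{good} with $\{\Lambda_T\geq r\lambda\}$ has probability at most $\exp(-(1-\varepsilon)r\lambda+o(\lambda))$. We conclude by letting $\varepsilon$ go to zero.
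\end{proof}

We can now prove the two bounds on which the theorems rest.

\begin{lem}\label{dev}
Assume \eqref{H1} and \eqref{H2}.
\begin{enumerate}
\item[(i)] For all $r>0$, $\ \limsup\lambda^{-1}\log\dP\big(\frac12\|\xi_T\|_J^2\geq r\big)\leq-r$.
\item[(ii)] Let $h_T\in\cH_p$ be deterministic, with $\frac12\|h_T\|_J^2\to r<\infty$ and $\|h_T\|_{J^+\setminus J}\to0$. For $\eta\in(0,1)$, let
\[
E_T=\big\{G_T(\xi_T-h_T)\leq\eta T,\quad \|\xi_T-h_T\|_J^2\leq2\eta,\quad G_T(h_T)\leq(2r+1)T\big\}.
\]
Then $\liminf\lambda^{-1}\log\dP(E_T)\geq-r$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), take $g=0$. By \eqref{Est} we have $\Lambda_T=\frac12G_T(\wh\theta_T-\theta)$. By Lemma \ref{occ}(i), this is at least $\frac12(1-\varepsilon)\lambda\|\xi_T\|_J^2$ outside a negligible event. Lemma \ref{self} gives the result.

For (ii), define $g$ by \eqref{defg} and let $\bar h_T=h_T\ind_{J^c}$. Equation \eqref{Est} becomes
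\[
\alpha\,G_T(\xi_T-h_T,k)=M_T^{\dQ}(k)-\alpha\,G_T(\bar h_T,k),\qquad k\in\cH_p.
\]
We have $M_T^{\dQ}(k)^2\leq2\Lambda_TG_T(k)$ on $\cH_p$. Taking $k=\xi_T-h_T$, we get
\begin{equation}\label{tri}
G_T(\xi_T-h_T)^{1/2}\leq\alpha^{-1}(2\Lambda_T)^{1/2}+G_T(\bar h_T)^{1/2}.
\end{equation}
Fix $0<\varepsilon<\eta/6$. By Lemma \ref{occ}(ii), the event $\{G_T(\bar h_T)\leq\varepsilon T\}$ has $\dQ$-probability $e^{-o(\lambda)}$. By Lemma \ref{occ}(i), Lemma \ref{self} and \eqref{bern}, the inequalities
\[
G_T\geq\tfrac T2\|\cdot\|_J^2,\qquad G_T(g)\leq(2r+\varepsilon)\lambda,\qquad
\Lambda_T\leq\varepsilon\lambda,\qquad M_T^{\dQ}(g)\leq\varepsilon\lambda
\]
hold outside an event of $\dQ$-probability at most $e^{-\varepsilon'\lambda}$, for some $\varepsilon'>0$. All five therefore hold on an event of $\dQ$-probability $e^{-o(\lambda)}$. This event is contained in $E_T$, by \eqref{tri} and because $G_T(h_T)=\alpha^{-2}G_T(g)+G_T(\bar h_T)$. On it, \eqref{gir} is at most $(r+2\varepsilon)\lambda$. Thus $\dP(E_T)\geq\exp(-(r+2\varepsilon)\lambda-o(\lambda))$, and $\varepsilon$ is arbitrarily small.
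\end{proof}

\section{MDP for the Heston process with polynomial drifts}
It remains to understand the truncated norms on $\cH_p$. For $h=(u,v)\in\cH_p$, put
\[
D_Th=q^{-\nu/2}\big(u(0),\,u'(0)/q,\,v(0),\,v'(0)/q\big),
\]
so that $\zeta_T=D_T\xi_T$. The following two lemmas are deterministic. They are proved in Appendices B and C respectively.

\begin{lem}\label{hard}
Suppose that $p\to\infty$ and that \eqref{H2} holds.
\begin{enumerate}
\item[(i)] Uniformly in $h\in\cH_p$,
\[
\|h\|_{(0,L)}\leq(1+o(1))\|h\|_J\qquad\text{and}\qquad I(D_Th)\leq(1+o(1))\tfrac12\|h\|_J^2 .
\]
\item[(ii)] For every $z\in\dR^4$ there are $h_T\in\cH_p$ such that $D_Th_T\to z$, $\frac12\|h_T\|_J^2\to I(z)$ and $\|h_T\|_{J^+\setminus J}\to0$.
\end{enumerate}
\end{lem}

\begin{lem}\label{soft}
Let $\kappa_p(x)=\min\{\|h\|^2_{(0,x)}: h\in\cH_p,\ \|h\|=1\}$. If $p\to\infty$ and $(x-4p)/(16p)^{1/3}\to s\in[-\infty,+\infty]$, then $\kappa_p(x)\to\kappa(s)$.
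\end{lem}

\begin{proof}[Proof of Theorem \ref{fixed}]
Since $\cH_p$ has finite dimension, $\|h\|_J/\|h\|\to1$ uniformly over nonzero $h\in\cH_p$. If $\xi_T$ belongs to a set $A$, then $\|\xi_T\|\geq\inf_{h\in A}\|h\|$, so Lemma \ref{dev}(i) gives the upper bound. Lemma \ref{dev}(ii), with $h_T=h$ constant, gives the lower bound for every ball centred at $h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{airy}]
We first check that $\kappa_p(L^+)\to\kappa(s)$. If $s<+\infty$, then $L=O(p)$, so $L^+-L=o(p^{1/3})$ and Lemma \ref{soft} applies. If $s=+\infty$, we use $L^+\geq L$.

In the coordinates $(u,w)$, each of the forms $G_T$ and $\|\cdot\|_A^2$ is the sum of two copies of one form on $\cP_p$. We may therefore choose $h\in\cH_p$ with first component zero, $\|h\|=1$ and $\|h\|_{J^+}^2=\kappa_p(L^+)$. Let $\langle\cdot,\cdot\rangle$ be the scalar product of $\|\cdot\|$. Define $k\in\cH_p$ by $G_T(k,\cdot)=\langle h,\cdot\rangle$ on $\cH_p$. Then $k$ depends only on $X$, and its first component is zero too.

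By \eqref{Est}, $\langle h,\wh\theta_T-\theta\rangle=M_T(k)$. Since $W$ is independent of $X$, this variable is, conditionally on $X$, a centred Gaussian with variance
\[
G_T(k)\geq\frac{G_T(k,h)^2}{G_T(h)}=\frac1{G_T(h)}.
\]
By Lemma \ref{occ}(ii) with $g=0$, we have $G_T(h)\leq(\kappa(s)+\varepsilon)T$ with probability $e^{-o(\lambda)}$. Consequently
\[
\dP\Big(\frac T2\|\wh\theta_T-\theta\|^2\geq r\lambda\Big)
\geq e^{-o(\lambda)}\,\dP\Big(\mathcal N(0,1)\geq\sqrt{2r\lambda(\kappa(s)+\varepsilon)}\Big).
\]
This proves \eqref{airylow}, with no use of \eqref{H1} or \eqref{H2}.

Now assume \eqref{H1}. The upper bound is trivial if $s=-\infty$. Otherwise $p=O(L)$, so \eqref{H2} holds. Lemmas \ref{hard}(i) and \ref{soft} give $\|\xi_T\|_J^2\geq(\kappa(s)-o(1))\|\xi_T\|^2$, and we apply Lemma \ref{dev}(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{four}]
If $\zeta_T\in A$, then $\frac12\|\xi_T\|_J^2\geq(1-o(1))\inf_AI$ by Lemma \ref{hard}(i). Lemma \ref{dev}(i) gives the upper bound. For the lower bound, let $z\in\dR^4$ and take $h_T$ from Lemma \ref{hard}(ii). On the event $E_T$ of Lemma \ref{dev}(ii), we have $I(\zeta_T-D_Th_T)\leq2\eta$ for large $T$. As $I$ is a positive definite quadratic form, $\zeta_T$ then lies in any prescribed neighbourhood of $z$, provided that $\eta$ is small enough. Since $\liminf\lambda^{-1}\log\dP(E_T)\geq-I(z)$, the proof is complete.
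\end{proof}

\begin{proof}[Proof of Corollary \ref{loss}]
Let $\ell_k$ be the orthonormal Laguerre polynomials for the weight $x^{\nu-1}e^{-x}$, with $\ell_k(0)>0$. We have $\ell_k(0)^2=\Gamma(k+\nu)/(k!\,\Gamma(\nu)^2)$, so that
\[
\sigma_p^2=4\Gamma(\nu+1)\sum_{k<p}\ell_k(0)^2=\frac{4\,\Gamma(p+\nu)}{\Gamma(\nu)\Gamma(p)}\sim V_{11}\,p^\nu .
\]
Condition \eqref{H2} holds because $p=O(L)$. By Theorem \ref{four} and the contraction principle, the first coordinate of $\zeta_T$ has rate function $z_1^2/(2V_{11})$. The required limit is thus $-\frac{r^2}2\lim(p/q)^\nu$, which is read from \eqref{defq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{any}]
We use Le Cam's two-point argument. Let $z$ minimize $I$ under the constraint $z_1=r$, so that $I(z)=r^2/(2V_{11})=\Gamma(\nu)r^2/8$. Take $h_T=(u_T,v_T)$ from Lemma \ref{hard}(ii). Multiply it by a factor whose modulus tends to one, chosen so that $|u_T(0)|=rq^{\nu/2}$ and the leading coefficient of $u_T$ is negative. The hypotheses of Lemma \ref{dev}(ii) still hold, with limit $I(z)$.

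Put $\theta_T=\theta+2\alpha h_T$. Its variance drift is a nonconstant polynomial with negative leading coefficient, whose value at zero tends to $a>2$ by \eqref{H2}. By Feller's test, the variance process is positive, nonexplosive and ergodic for large $T$. By \eqref{Est}, on $E_T$,
\[
\log\frac{\mathrm{d}\dP_{\theta_T}}{\mathrm{d}\dP_\theta}
=2\alpha M_T(h_T)-2\alpha^2G_T(h_T)=2\alpha^2G_T(\xi_T-h_T,h_T)
\geq-2\lambda\sqrt{\eta(2I(z)+1)} .
\]
After normalization, $a(\theta)$ and $a(\theta_T)$ are at distance $2r$. Hence $\wt a_T$ is at distance at least $r$ from one of them. The sum of the two error probabilities is thus at least $\exp\big(-2\lambda\sqrt{\eta(2I(z)+1)}\big)\,\dP(E_T)$. We apply Lemma \ref{dev}(ii) and let $\eta$ go to zero.
\end{proof}

\section*{Appendix A: Proof of the occupation estimates}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
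We prove Lemma \ref{occ}. Under $\dQ$, the invariant density $\wt\mu$ of $X$ is proportional to $\mu(x)\exp\int_{x_0}^x\frac{g_1(y)}{2y}\dd y$. Hence $\wt\mu/\mu\to1$ uniformly, and it suffices to prove the lemma with $\wt\mu$ in place of $\mu$ in \eqref{norm}. The generator of $X$ is $f\mapsto(2x\wt\mu f')'/\wt\mu$. Its scale function
\[
S(x)=\int_{x_0}^x\frac{\mathrm{d}y}{2y\wt\mu(y)}
\]
maps $(0,\infty)$ onto $\dR$. Let $Z_t(x)$ be the continuous occupation density defined by $\int_0^tf(X_r)\dd r=\int fZ_t\,\wt\mu\dd x$, and let $\tau_t=\inf\{r:Z_r(x_0)>t\}$. The semimartingale local time of $X$ at $x$ is $4x\wt\mu(x)Z_t(x)$, and that of $S(X)$ at $S(x)$ is $2Z_t(x)$.

We first show that there is $\varepsilon'>0$, depending on $\varepsilon$, such that for large $T$
\begin{equation}\label{tau}
\dQ(\tau_{(1-\varepsilon)T}>T)+\dQ(\tau_{(1+\varepsilon)T}<T)\leq2e^{-\varepsilon'T}.
\end{equation}
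Define $\phi$ by $\phi(x_0)=0$ and $2x\wt\mu(x)\phi'(x)=\ind_{x>x_0}-\int_0^x\wt\mu$. The It\^o--Tanaka formula gives
\[
\phi(X_r)=Z_r(x_0)-r+N_r,
\]
where $N$ is a continuous local martingale with bracket $\int_0^r4X_t\phi'(X_t)^2\dd t$. Comparing $\wt\mu$ with the gamma density $\mu$, we get $|\phi'(x)|\leq C/(1+x)$. Hence $\langle N\rangle_r\leq Cr$. Since $X_{\tau_t}=x_0$, we have $N_{\tau_t}=\tau_t-t$. On the first event in \eqref{tau}, $N_{\tau_t}\geq\varepsilon\tau_t$ and $\tau_t>T$. On the second, $N_{\tau_t}\leq-\varepsilon T$ and $\tau_t<T$. We obtain \eqref{tau}, with $\varepsilon'=\varepsilon^2/(2C)$, by stopping the exponential supermartingales of $\pm\varepsilon N/C$ at $\tau_t$.

The process $S(X)$ is a time-changed Brownian motion. Put $U_y=Z_{\tau_t}(S^{-1}(y))$. By the second Ray--Knight theorem \cite[Ch.~XI, \S2]{RY}, $(2U_y)_{y\geq0}$ and $(2U_{-y})_{y\geq0}$ are independent squared Bessel processes of dimension zero started at $2t$. Thus, in each direction, $U$ is a Markov martingale started at $t$ and absorbed at zero. For $y>0$,
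\begin{equation}\label{besq}
\mathrm{d}\langle U\rangle_y=2U_y\dd y\qquad\text{and}\qquad\dQ(U_y=0)=e^{-t/y}.
\end{equation}

To prove (i), stop $U$ when $|U-t|$ reaches $\varepsilon t$. The exponential martingale inequality gives
\[
\dQ\Big(\sup_{x\in J}|Z_{\tau_t}(x)-t|\geq\varepsilon t\Big)\leq4\exp\Big(-\frac{\varepsilon^2t}{8(S(L)-S(\delta))}\Big).
\]
For $t=(1\pm\varepsilon)T$, this event is negligible by \eqref{scale}. We combine this with \eqref{tau} and the monotonicity of $Z_r(x)$ in $r$. Outside a negligible event, we get $(1-\varepsilon)^2T\leq Z_T\leq(1+\varepsilon)^2T$ on $J$. As $\varepsilon$ is arbitrary, (i) follows.

To prove (ii), let $t=(1+\varepsilon)T$ and $A=\{Z_{\tau_t}(L^+)=0\}$. We have
\[
S(L^+)\geq C^{-1}e^{L^+}L^{-\nu-1}=C^{-1}LT/\lambda,
\]
so $\dQ(A)=e^{-t/S(L^+)}=e^{-o(\lambda)}$. We claim that
\begin{equation}\label{cond}
\dE_{\dQ}[Z_{\tau_t}(x)\mid A]\leq t\,\ind_{x<L^+}.
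\end{equation}
For $x\geq L^+$ this follows from absorption, and for $x\leq x_0$ from independence. For $0<y<S(L^+)$, the probability $\dQ(A\mid U_y)=\exp(-U_y/(S(L^+)-y))$ is a decreasing function of $U_y$. So $U_y$ and $\ind_A$ are negatively correlated, which completes the proof of \eqref{cond}.

By \eqref{cond} and Markov's inequality, conditionally on $A$ we have $G_{\tau_t}(k_T)\leq(1+\varepsilon)t\|k_T\|^2_{J^+}$ with probability at least $\varepsilon/(1+\varepsilon)$. Using \eqref{tau}, we conclude that
\[
\dQ\big(G_T(k_T)\leq(1+\varepsilon)^2T\|k_T\|^2_{J^+}\big)\geq\frac{\varepsilon}{1+\varepsilon}\,\dQ(A)-2e^{-\varepsilon'T}=e^{-o(\lambda)}.
\]
This proves (ii). \qed

\section*{Appendix B: Proof of the polynomial estimates near the origin}
\setcounter{section}{2}
\setcounter{equation}{0}
We prove Lemma \ref{hard} by identifying the rescaled limit of $\cP_p$ as a space of entire functions. This strategy is borrowed from the study of universality limits, see \cite{Lu}. For $u\in\cP_p$, put $F_u(y)=q^{-\nu/2}u(y/q)$ and
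\begin{equation}\label{resc}
[u]_A^2=\int_Au(x)^2x^{\nu-1}e^{-x}\dd x=\int_{qA}F_u(y)^2y^{\nu-1}e^{-y/q}\dd y .
\end{equation}
Let $z_u=(F_u(0),F_u'(0))^\intercal$. For $h\in\cH_p$,
\begin{equation}\label{split}
\|h\|_A^2=\frac{[u]_A^2+[w]_A^2}{4\Gamma(\nu+1)},\qquad
2I(D_Th)=z_u^\intercal V^{-1}z_u+z_w^\intercal V^{-1}z_w,
\end{equation}
so we may work with one polynomial at a time. We set
\[
N=\min(L,4p),\qquad m=p+N/4 .
\]
Definition \eqref{defq} says exactly that $m^2=qN$.

\subsection*{Step 1: the limit space}
Let $\dL=L^2((0,\infty),y^{\nu-1}\dd y)$, with norm $|\cdot|_\nu$. The Hankel transform
\[
\cT\varphi(y)=\int_0^\infty\varphi(t)j(ty)\,t^{\nu-1}\dd t,\qquad
j(y)=\sum_{k\geq0}\frac{(-y)^k}{k!\,\Gamma(k+\nu)},
\]
extends to an isometric involution of $\dL$. It maps $e^{-st}$ to $s^{-\nu}e^{-y/s}$. Let $\cB_\sigma$ be the image of the functions supported in $[0,\sigma^2]$. Its elements are entire.

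For $F=\cT\varphi\in\cB_1$, the values $F(0)$ and $F'(0)$ are the scalar products of $\varphi$ with $\ind_{[0,1]}/\Gamma(\nu)$ and $-t\ind_{[0,1]}/\Gamma(\nu+1)$. The Gram matrix of these two functions is $V/(4\Gamma(\nu+1))$. Hence, for $z\in\dR^2$,
\begin{equation}\label{minB}
\min\big\{|F|_\nu^2:F\in\cB_1,\ (F(0),F'(0))^\intercal=z\big\}=4\Gamma(\nu+1)\,z^\intercal V^{-1}z .
\end{equation}

We shall need the following criterion: an entire function $F\in\dL$ belongs to $\cB_\sigma$ if
\begin{equation}\label{growth}
\log\max_{|y|\leq r^2}|F(y)|\leq2\sigma r+o(r)\qquad\text{as }r\to\infty.
\end{equation}
By scaling we may take $\sigma=1$. Write $F=\sum c_ky^k$. Cauchy's estimate with $r=k$ gives $|c_k|\Gamma(k+\nu)\leq e^{o(k)}/k!$. With $\varphi=\cT F$ and $s>0$,
\[
\int_0^\infty\varphi(t)e^{-st}t^{\nu-1}\dd t=s^{-\nu}\int_0^\infty F(y)e^{-y/s}y^{\nu-1}\dd y=\sum_{k\geq0}c_k\Gamma(k+\nu)s^k .
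\]
So the Fourier transform of the integrable function $\varphi(t)e^{-t}t^{\nu-1}\ind_{t>0}$ is entire, of exponential type at most one. By the Paley--Wiener theorem, $\varphi$ is supported in $[0,1]$.

\subsection*{Step 2: compactness}
Let $u\in\cP_p$ satisfy $[u]_{(0,L)}\leq1$. On the unit disc, consider
\[
H(z)=z^p\,u\Big(-\frac{N(1-z)^2}{4z}\Big)\,e^{N(z-1)/4}\,(1-z)^{\nu-1/2}(1+z)^{1/2}.
\]
It belongs to the Hardy space $H^2$ because $\nu>0$. For $z=e^{i\psi}$ with $0<\psi<\pi$, the argument of $u$ is $x=N\sin^2(\psi/2)$, and
\[
|e^{N(z-1)/4}|^2=e^{-x},\qquad x^{\nu-1}\dd x=(N/4)^\nu|1-z|^{2\nu-1}|1+z|\dd\psi .
\]
The squared $H^2$ norm of $H$ is therefore at most $CN^{-\nu}$. It follows that
\[
|H(z)|^2\leq\frac{CN^{-\nu}}{1-|z|^2}.
\]

Fix $r>2$ and take $z=e^{2i\omega/m}$, with $|\omega|=r$ and $\operatorname{Im}\omega>0$. Recall that $N\leq2m$ and $m\to\infty$. Uniformly in $\omega$,
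\[
z^pe^{N(z-1)/4}\sim e^{2i\omega},\qquad|1-z|\sim\frac{2r}m,\qquad|1+z|\to2,\qquad1-|z|^2\sim\frac{4\operatorname{Im}\omega}m .
\]
Using $m^2=qN$, we obtain for large $T$, with $C$ independent of $r$ and $u$,
\[
\big|F_u\big(m^2\sin^2(\omega/m)\big)\big|\leq C\,r^{1/2-\nu}e^{2r}\,|\operatorname{Im}\omega|^{-1/2}.
\]
The function inside the modulus is even and entire in $\omega$, so the bound holds on both half circles. It is integrable on the circle, and Cauchy's formula gives the bound $Cr^{1-\nu}e^{2r}$ for $|\omega|\leq r-1$. Taking $\omega=m\arcsin(\sqrt y/m)$, we conclude that for each $r>2$, for large $T$ and all $u\in\cP_p$,
\begin{equation}\label{normal}
\max_{|y|\leq(r-2)^2}|F_u(y)|\leq Cr^{1-\nu}e^{2r}\,[u]_{(0,L)}.
\end{equation}

Since $q\delta\to0$, \eqref{resc} and \eqref{normal} give $[u]^2_{(0,\delta)}\leq C(q\delta)^\nu[u]^2_{(0,L)}$. This proves the first inequality of (i).

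Now let $[u_T]_J$ be bounded. By \eqref{normal} and Montel's theorem, every sequence of times has a subsequence along which $F_{u_T}$ converges, locally uniformly in $\mathbb C$, to an entire function $F$. This function satisfies \eqref{growth} with $\sigma=1$. Fatou's lemma gives $|F|_\nu\leq\liminf[u_T]_J$ along the subsequence. Thus $F\in\cB_1$, and \eqref{minB} and \eqref{split} give the second inequality of (i).

\subsection*{Step 3: approximation}
We claim that, for every $F\in\cB_1$,
\begin{equation}\label{approx}
\min_{u\in\cP_p}\big|F_u(y)\,e^{-y/(2q)}\ind_{y\leq qL^+}-F(y)\big|_\nu\longrightarrow0 .
\end{equation}
This implies (ii). Indeed, let $F$ be the minimizer in \eqref{minB}, and let $u_T$ be the minimizer in \eqref{approx}. Since $q\delta\to0$ and $qL\to\infty$, we have $[u_T]_J\to|F|_\nu$ and $[u_T]_{J^+\setminus J}\to0$. By Step 2, $F_{u_T}\to F$ locally uniformly in $\mathbb C$, so $z_{u_T}\to z$. It remains to use \eqref{split}.

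It is enough to prove \eqref{approx} along sequences for which $N/(2m)\to\sigma\in[0,1]$. The functions $F\in\dL$ that satisfy \eqref{approx} along such a sequence form a closed subspace $\cV$. Pointwise convergence together with convergence of norms implies convergence in $\dL$. So $F\in\cV$ as soon as we find $u_T$ with $F_{u_T}\to F$ pointwise and $\limsup[u_T]_{J^+}\leq|F|_\nu$.

We use the Mehler--Heine formulas \cite[Theorems 8.1.1 and 8.1.3]{Sz}. For the Jacobi polynomials $P_k=P_k^{(\nu-1,0)}$ and the orthonormal Laguerre polynomials $\ell_k$ of Section 4, they state that, locally uniformly in $y$,
\begin{equation}\label{MH}
k^{1-\nu}P_k(1-2y/k^2)\to j(y),\qquad k^{(1-\nu)/2}\ell_k(y/k)\to j(y).
\end{equation}

\emph{The case $\sigma=0$.} Here $N=L$ for large $T$, and $p^2/(qL^+)\to1$. For $\varphi\in C_c^\infty(0,1)$, put $t_k=k^2/(qL^+)$ and
\[
u_T(x)=q^{\nu/2}\sum_{k\geq1}\varphi(t_k)\,t_k^{\nu-1}\,\frac{2k}{qL^+}\;k^{1-\nu}P_k(1-2x/L^+).
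\]
This polynomial is in $\cP_p$ for large $T$. By \eqref{MH} and convergence of Riemann sums, $F_{u_T}\to\cT\varphi$. The polynomials $P_k(1-2x/L^+)$ are orthogonal for $x^{\nu-1}\dd x$ on $J^+$, with squared norms $(L^+)^\nu/(2k+\nu)$. Bounding $e^{-x}$ by one, we get
\[
[u_T]_{J^+}^2\leq\sum_k\varphi(t_k)^2\,t_k^{\nu-1}\frac{2k}{qL^+}\longrightarrow|\varphi|_\nu^2 .
\]
Thus $\cT\varphi\in\cV$, and $\cB_1\subset\cV$ by density.

\emph{The case $\sigma>0$.} Let $n=\lfloor N/4\rfloor$, so that $n/q\to\sigma^2$. For $\varphi\in C_c^\infty(0,\sigma^2)$, put
\[
u_T=q^{-1/2}\sum_{k\geq1}\varphi(k/q)\,(k/q)^{(\nu-1)/2}\,\ell_k .
\]
This polynomial is in $\cP_n$ for large $T$. As before, $F_{u_T}\to\cT\varphi$ and $[u_T]_{(0,\infty)}\to|\varphi|_\nu$. Hence $\cB_\sigma\subset\cV$, which settles the case $\sigma=1$.

Suppose finally that $0<\sigma<1$. Then $N=L$ for large $T$, and $(p-n)/\sqrt{qL^+}\to1-\sigma$. We spend the remaining $p-n$ degrees on a Chebyshev polynomial. Given $t_0\in[0,1-\sigma]$, choose integers $0\leq k\leq p-n$ with $k/\sqrt{qL^+}\to t_0$, and multiply $u_T$ by $\cos(k\arccos(1-2x/L^+))$. This factor is bounded by one on $J^+$, and at $x=y/q$ it tends to $\cos(2t_0\sqrt y)$. By dominated convergence and density,
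\begin{equation}\label{cos}
F(y)\cos(2t_0\sqrt y)\in\cV\qquad\text{for all }F\in\cB_\sigma\text{ and }|t_0|\leq1-\sigma .
\end{equation}
If $F$ also decreases rapidly at $+\infty$, the difference quotients in $t_0$ converge in $\dL$. So
\begin{equation}\label{sin}
F(y)\sqrt y\,\sin(2t_0\sqrt y)\in\cV .
\end{equation}

Now let $\varphi\in C_c^\infty(0,1)$. The even entire function $\omega\mapsto\cT\varphi(\omega^2)$ has exponential type less than $2$. It decreases rapidly on $\dR$, as one sees by repeated integration by parts with the identity $\partial_t(t^\nu\partial_t[j(ty)])=-yt^{\nu-1}j(ty)$. By the Paley--Wiener theorem,
\[
\cT\varphi(y)=\int\chi(t)\cos(2t\sqrt y)\dd t\qquad\text{for some }\chi\in C_c^\infty(-1,1).
\]
A partition of unity splits $\chi$ into finitely many terms $\chi_0(t-t_0)$, with $\chi_0\in C_c^\infty(-\sigma,\sigma)$ and $|t_0|\leq1-\sigma$. Such a term contributes $F_1(y)\cos(2t_0\sqrt y)-F_2(y)\sqrt y\sin(2t_0\sqrt y)$, where
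\[
F_1(y)=\int\chi_0(t)\cos(2t\sqrt y)\dd t,\qquad F_2(y)=\int\chi_0(t)\frac{\sin(2t\sqrt y)}{\sqrt y}\dd t .
\]
Both functions are entire, decrease rapidly at $+\infty$ and satisfy \eqref{growth}. They therefore belong to $\cB_\sigma$. By \eqref{cos} and \eqref{sin}, $\cT\varphi\in\cV$. Hence $\cB_1\subset\cV$, which proves \eqref{approx}. \qed

\section*{Appendix C: Proof of the Airy limit}
\setcounter{section}{3}
\setcounter{equation}{0}
We prove Lemma \ref{soft}. Let $f_k(x)=\ell_k(x)x^{(\nu-1)/2}e^{-x/2}$ and $K_p(x,y)=\sum_{k<p}f_k(x)f_k(y)$. Denote by $n_p(A)$ the norm of the operator with kernel $K_p$ on $L^2(A)$. It is the maximum of $\int_Af^2$ over the unit vectors $f$ in the span of $f_0,\dots,f_{p-1}$. Hence $\kappa_p(x)=1-n_p((x,\infty))$. Moreover, for $x<x'$,
\begin{equation}\label{cut}
0\leq n_p((x,\infty))-n_p((x,x'))\leq\int_{x'}^\infty K_p(y,y)\dd y .
\end{equation}
The same inequality holds for $K_{\Ai}$. Put $\Delta=(16p)^{1/3}$. By \cite[Theorem 2.8(b)]{Va}, which covers every Laguerre parameter $\nu-1>-1$,
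\begin{equation}\label{Ailim}
\Delta\,K_p(4p+\Delta x,\,4p+\Delta y)\longrightarrow K_{\Ai}(x,y)
\end{equation}
uniformly on compact subsets of $\dR^2$. This gives the convergence of $n_p$ on bounded rescaled intervals, so we only have to control the last term of \eqref{cut}.

The Laguerre equation reads
\[
(xf_k')'=\Big(\frac x4+\frac{(\nu-1)^2}{4x}-k-\frac\nu2\Big)f_k .
\]
Let $\phi$ be a bounded Lipschitz function that vanishes near zero. Multiplying the equation by $\phi^2f_k$ and integrating by parts, we get
\[
\int_0^\infty\Big(\frac x4-k-\frac\nu2\Big)\phi^2f_k^2\dd x\leq\int_0^\infty x\,\phi'^2f_k^2\dd x .
\]
Fix $r\geq1$, let $x_1=4p+r\Delta$, and take $\phi(x)=\min\{(x-x_1)_+/\Delta,\,1\}$. For large $p$ and all $k<p$, we have $x_1/4\geq k+\nu/2$. Summing over $k$ gives
\[
\int_{x_1+\Delta}^\infty K_p(x,x)\dd x\leq\frac{4(x_1+\Delta)}{\Delta^3}\int_{x_1}^{x_1+\Delta}K_p(x,x)\dd x
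\longrightarrow\int_r^{r+1}K_{\Ai}(x,x)\dd x .
\]
The limit tends to zero as $r\to\infty$. Together with \eqref{cut} and \eqref{Ailim}, this proves the lemma for finite $s$. The cases $s=\pm\infty$ follow because $\kappa_p$ is nondecreasing with values in $[0,1]$. \qed

\end{document}
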